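# Label-optimal selective sampling with a reversible Perceptron

Claude

*Autonomous unpublished manuscript*

**Abstract** We give selective sampling and filtering algorithms for noisy linear classification that use only inner products and Perceptron-like updates. Up to logarithmic factors, they need memory linear in the dimension $d$ and time per step linear in the number of nonzero features. For every instance distribution, under linear or logistic label noise with a target of bounded norm, the average risk of our sampler approaches the Bayes risk at rate $\widetilde O\big((d/N)^{(1+\alpha)/2}\big)$. Here $N$ bounds the expected number of queries and $\alpha$ is the unknown Mammen-Tsybakov exponent. Under a hard margin $\gamma$ the sampler asks for $\widetilde O(d/\gamma^2)$ labels, which is optimal. For logistic noise, the earlier distribution-free guarantees known to us are quadratic in $d$, whatever the running time. Our main tool is a randomized mistake-driven Perceptron whose invariant law is exactly a Gaussian centered at the target. Its average estimates any given margin at the Cramér-Rao scale, with no condition linking sample size and dimension.

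**Keywords** Active learning · Selective sampling · Filtering · Logistic regression · Perceptron · Low noise

## 1 Introduction

A selective sampler classifies a stream of instances and pays for a label only when it asks to see one. With linear classifiers, it is natural to ask when the margin falls below a threshold. The difficulty lies in finding a threshold that is both reliable and cheap to compute.

Cavallanti et al. (2011) compared the margin of regularized least squares (RLS) with a threshold that depends only on the elapsed time and the number of examples stored. The best algorithm in their experiments was *mistake-driven*: it stored a queried example only after misclassifying it. Their analysis, however, covers a weaker procedure, which reacts to a small margin by querying the *next* instance. It assumes linear label noise, requires the smallest eigenvalue of the correlation matrix, and begins with a phase in which every label is queried.

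Later work obtained better rates by deriving the threshold from the inverse of a $d\times d$ matrix. Two quadratic costs have remained. Each step takes time and space of order $d^2$. Moreover, under logistic noise the bounds on the number of *labels* also grow like $d^2$. Both costs are prohibitive for textual data, where $d$ is large and instances are sparse.

In this paper we remove both costs. We obtain the threshold from the margins of a few learners trained on coin flips. For logistic noise, we replace maximum likelihood by a Perceptron with a carefully chosen probability of storing each example.

### 1.1 Overview of results

Our Perceptron, with step size $\eta$, is a Markov chain on weight vectors. Under logistic noise with target $u$, each of its steps is reversible with respect to $\mathcal N(u,\eta I)$, although the algorithm does not know $u$. From this we prove in Theorem 1 that, for a target of bounded norm and any fixed $x$, the average $\overline W$ of $m$ iterates satisfies

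$$|x^\top(\overline W-u)|=O\Big(\sqrt{x^\top(I+mH)^{-1}x\,\ln(m/\delta)}\Big)$$

with probability $1-\delta$. Here $H$ is the Fisher information of one example. The bound holds for all $m$, all $d$, and all instance distributions on the unit ball.

Theorems 2 and 3 analyze the sampler under linear and logistic noise. Over $n$ steps, its regret and number of queries are, respectively,

$$\widetilde O\Big(d^{\frac{1+\alpha}{2+\alpha}}n^{\frac1{2+\alpha}}\Big)\qquad\text{and}\qquad\widetilde O\Big(d^{\frac{\alpha}{2+\alpha}}n^{\frac2{2+\alpha}}\Big).$$

The precise bounds involve the spectrum of the correlation matrix instead of $d$. A similar regret bound holds for filtering.

If the logistic target has norm at most $B$, the regret and the number of *stored* examples are polynomial in $B$. Proposition 2 shows that the number of *queried* examples must sometimes be exponential in $B$, so mistake-driven storage can save an exponential factor.

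Proposition 1 shows that the original sampler of Cavallanti et al. can have linear regret. This answers in the negative their question of whether their guarantees extend to it.

### 1.2 Related work

For linear noise, Cesa-Bianchi et al. (2009) and Dekel et al. (2012) dispensed with eigenvalue assumptions, and the latter obtained the above exponents of $n$. Their algorithms maintain a $d\times d$ matrix. Unlike ours, they also handle nonstochastic instances. Gentile et al. (2022) obtained the above exponents of both $d$ and $n$ for linear noise in the pool-based model, again with a matrix.

The first-order samplers we know either restrict the instance distribution (Dasgupta et al. 2005; Zhang and Li 2021) or have no polylogarithmic label guarantee under noise (Cesa-Bianchi et al. 2006; Raj and Bach 2022).

Selective sampling with nonlinear links was studied by Agarwal (2013). The general bounds of Zhu and Nowak (2022) and Sekhari et al. (2023) multiply two complexity measures, each of order $d$ in our setting. The logistic algorithm of Gentile et al. (2022) has an extra factor $\sqrt d$ in its confidence widths.

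Li et al. (2017) and Jun et al. (2021) proved widths without this factor for maximum likelihood. They require all leverage scores to be $O(1/d)$ or smaller, which takes order $d^2$ labels. The obstacle is the bias of the estimator. This bias can be corrected for Gaussian instances (Sur and Candès 2019). Under regularity assumptions, the jackknife reduces the required sample size to order $d^{3/2}$ (Lin et al. 2024).

We borrow several ideas.

- Our storage probability has the form of the acceptance rule of Barker (1965). In one dimension, up-and-down designs under a logistic response are known to have stationary laws of discrete normal type (Durham and Flournoy 1994).
- Lemma 1 is an exponential version of the forward-backward argument of Lyons and Zheng (1988).
- Random initializations and random targets are a familiar way to measure uncertainty (Osband et al. 2018; Burda et al. 2019). The analyses of this method for linear bandits by Janz et al. (2024, 2026) use at least order $d$ learners.
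- Stages that restore independence appear in Auer (2002) and Gentile et al. (2022).
- Lemma 4(c) is a simple case of the theory of averaged least mean squares (Bach and Moulines 2013).

## 2 The selective sampling and filtering algorithms

At time $t=1,\dots,n$ the sampler sees $x_t\in\mathbb R^d$, predicts $\widehat y_t\in\{-1,+1\}$, and may query the label $y_t$. Following Cavallanti et al. (2011), we call a queried example *stored* if it is used to update the algorithm's state.

Let $\sigma(z)=1/(1+e^{-z})$, so that $\sigma'(z)=\sigma(z)\sigma(-z)$. Our first update rule is shown in Fig. 1. It tends to store examples with a negative signed margin and to ignore the others. The offset $\eta\|x\|^2/2$ is what makes it reversible.

> **Parameter:** $\eta>0$.
> **Initialization:** draw $w$ from $\mathcal N(0,\eta I)$.
>
> On receiving $(x,y)$, replace $w$ by $w+\eta yx$ with probability
> $$\sigma\big(-y\,w^\top x-\eta\|x\|^2/2\big),$$
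> and otherwise leave $w$ unchanged.

**Fig. 1** The reversible Perceptron

Our second rule is the least mean squares (LMS) update with target $\zeta$,

$$g\leftarrow g+(\zeta-g^\top x)x. \tag{1}$$

A *placebo* is a vector that starts with independent uniform $\pm1$ entries and is updated by (1), each target being a fresh uniform sign.

The *average* of a run $w_0,\dots,w_m$ of either rule is

$$\overline w=\frac1{2m}\sum_{s=1}^m(w_{s-1}+w_s). \tag{2}$$

The sampler, shown in Fig. 2, works in stages of doubling length. Each stage trains a new classifier and $k$ new placebos on the instances that all earlier stages find uncertain. Averages are taken over all steps of the stage. A step in which a vector receives no example counts as a step with instance $0$.

> **Parameters:** horizon $n\ge2$; $K>0$.
> **Initialization:** $\ell=2\ln(3n)$, $k=\lceil12\ell\rceil$, $\eta=1/(40\ell)$, $\overline w_{-1}=0$.
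>
> In stage $i=0,1,\dots$, create placebos $g_1,\dots,g_k$ and a classifier $w$. Under linear noise $w$ starts at $0$. Under logistic noise it starts as in Fig. 1. For $t=2^i,\dots,2^{i+1}-1$:
>
> 1. Receive $x_t$.
> 2. If $|\overline w_r^\top x_t|>\tau_r(x_t)$ for some $0\le r<i$, predict $\mathrm{SGN}(\overline w_r^\top x_t)$ for the least such $r$.
> 3. Otherwise predict $\widehat y_t=\mathrm{SGN}(\overline w_{i-1}^\top x_t)$ and query $y_t$.
>    - *Linear noise:* update $w$ by (1) with target $y_t$, and update all placebos on $x_t$.
>    - *Logistic noise:* update $w$ as in Fig. 1. If $\widehat y_t\ne y_t$, update all placebos on $x_t$.
>
> When the stage ends, keep the average $\overline w_i$ of the classifier and the threshold
> $$\tau_i(x)=\Big(K\sum_{j=1}^k(\overline g_j^\top x)^2\Big)^{1/2}.$$

**Fig. 2** The selective sampler

In *filtering*, a label is seen only if the instance is forwarded, and forwarding counts as a positive prediction. Our filter runs Fig. 2 internally. It forwards $x_t$ whenever line 2 predicts $+1$ or line 3 is reached.

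### 2.1 Computational issues

There are $O(\ln n)$ stages with $O(\ln n)$ vectors each, so the state consists of $O(d\ln^2n)$ real numbers. We can rewrite (2) as

$$\overline w=w_0+\sum_{s=1}^m\frac{m-s+1/2}{m}\,(w_s-w_{s-1}).$$

Averages are therefore maintained by adding multiples of stored instances. An instance with $\|x_t\|_0$ nonzero features costs $O(\|x_t\|_0\ln^2n)$ operations. All initializations together cost $O(d\ln^2n)$.

## 3 Probabilistic model and regret

The examples $(X_t,Y_t)$ are i.i.d., and the law of $X_t$ is an arbitrary distribution on the unit ball. Write $\Delta_t=u^\top X_t$ for an unknown vector $u$. We consider two models.

- *Linear noise:* $\|u\|\le1$ and $\mathbb E[Y_t\mid X_t]=\Delta_t$.
- *Logistic noise:* $\|u\|\le B$ for a known $B\ge1$, and $\mathbb P(Y_t=y\mid X_t)=\sigma(y\Delta_t)$.

In both models the Bayes prediction is $\mathrm{SGN}(\Delta_t)$, where $\mathrm{SGN}(0)=1$. The regret is

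$$R_n=\sum_{t=1}^n\Big(\mathbb P(\widehat Y_t\ne Y_t)-\mathbb P\big(\mathrm{SGN}(\Delta_t)\ne Y_t\big)\Big).$$

Departing from the Bayes prediction at time $t$ costs $|\mathbb E[Y_t\mid X_t]|\le\min\{1,|\Delta_t|\}$.

Let $N_n$ and $S_n$ be the expected numbers of queried and stored examples. With $\lambda_1,\dots,\lambda_d$ the eigenvalues of $\mathbb E[X_1X_1^\top]$, put

$$\Lambda_n=\sum_{j=1}^d\ln(1+n\lambda_j)\le d\ln(1+n),\qquad n_\varepsilon=n\,\mathbb P(|\Delta_1|<\varepsilon).$$

We state our theorems in terms of $n_\varepsilon$. The following condition serves only to turn them into rates.

**Assumption 1** (Mammen-Tsybakov) For some $c>0$ and $\alpha\ge0$, we have $n_\varepsilon\le cn\varepsilon^\alpha$ for every $\varepsilon>0$.

We say that there is a *hard margin* $\gamma$ if $n_\gamma=0$.

Our first result concerns the fully supervised Perceptron. Like the other theorems, it is proved in Sect. 5.

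**Theorem 1** *Assume logistic noise. Let $m\ge1$ and $\ell\ge\max\{1,\ln m\}$, and put*

$$\eta=\frac1{40\ell},\qquad L=43B^2\ell,\qquad H=\mathbb E\big[\sigma'(\Delta_1)X_1X_1^\top\big].$$

*Let $\overline W$ be the average of a run of Fig. 1 on $m$ examples. For each fixed $x\in\mathbb R^d$, with probability at least $1-5e^{-\ell}$,*

$$|x^\top(\overline W-u)|\le12B\sqrt{L\;x^\top(LI+mH)^{-1}x}.$$

*Remark 1* When $H$ is invertible, $x^\top(mH)^{-1}x$ is the Cramér-Rao variance for estimating $u^\top x$. Thus, for fixed $B$, Theorem 1 gives logistic regression the kind of guarantee that RLS has under linear noise. It needs neither a minimum sample size nor a lower bound on $\sigma'$.

## 4 Selective sampling

The sampler in Fig. 1 of Cavallanti et al. (2011) queries a unit instance when its squared RLS margin is at most $(K\ln t)/N$, where $N$ counts earlier queries. The next result, proved in the Appendix, shows that no choice of $K$ makes this rule safe.

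**Proposition 1** *There is a linear noise problem on the unit sphere of $\mathbb R^3$, with correlation matrix $I/3$ and exponent $\alpha=1$, on which that sampler has regret $\Omega(n)$ for every $K>0$.*

The reason is that queries in one direction lower the threshold in all directions. The margin of a placebo, by contrast, stays large in the directions where it has had little training.

**Theorem 2** *Under linear noise, the sampler of Fig. 2 with $K=1$ satisfies, for every $\varepsilon>0$,*

$$R_n\le\varepsilon n_\varepsilon+\frac{12\Lambda_n}{\varepsilon}+2,\qquad N_n\le n_\varepsilon+\frac{48k\Lambda_n}{\varepsilon^2}+2.$$

*The filter has regret at most $\varepsilon n_\varepsilon+48k\Lambda_n/\varepsilon+2$.*

**Theorem 3** *Under logistic noise, run the sampler of Fig. 2 with $K=10^7B^5$, and let $\Gamma=48Kk\Lambda_n=O(B^5\Lambda_n\ln n)$. For every $0<\varepsilon\le1$,*

$$\begin{aligned}
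R_n&\le\varepsilon n_\varepsilon+6\Gamma/\varepsilon+O(B^3\ln^2n),\\
N_n&\le n_\varepsilon+6\Gamma/\varepsilon^2+4e^B\Gamma+2,\\
S_n&\le10n_\varepsilon+10\Gamma/\varepsilon^2+O(B^3\ln^2n).
\end{aligned}$$

*The filter has regret at most $\varepsilon n_\varepsilon+6\Gamma/\varepsilon+4e^B\Gamma+2$. All hidden constants are absolute.*

*Remark 2* Under Assumption 1, with $B$ fixed and $n\ge d$, the choice $\varepsilon=(d/n)^{1/(2+\alpha)}$ gives the rates of Sect. 1.1. In terms of the label bound $N$, the average regret is $\widetilde O\big((d/N)^{(1+\alpha)/2}\big)$. For every finite $\alpha$ this exponent exceeds the exponent $\frac{(1+\alpha)(2+\alpha)}{2(3+\alpha)}$ of Cavallanti et al. (2011). The algorithm needs no knowledge of $\alpha$, $c$, or the spectrum.

*Remark 3* Optimizing $\varepsilon$ in Theorem 2 gives

$$R_n\le13\,(cn)^{\frac1{2+\alpha}}\Lambda_n^{\frac{1+\alpha}{2+\alpha}}+2.$$

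This has the same dependence on $n$ and on the spectrum as the bound of Cavallanti et al. for *fully supervised* RLS, with no additional logarithm.

Under a hard margin $\gamma$ and for fixed $B$, both theorems give $N_n=O(d\gamma^{-2}\ln^2n)$. The next proposition shows that this is optimal up to the logarithms, and that a term exponential in $B$ is unavoidable.

**Proposition 2**

(a) *Let $d\ge2$ and $0<\gamma\le1/4$. In either noise model, suppose a sampler has $R_n\le\gamma n/(12d)$ on all problems with hard margin $\gamma$. Then $N_n\ge(d-1)/(8\gamma^2)$ on one of them.*

(b) *Let $B\ge12$ and $\nu=\lceil e^{B/12}\rceil$. There is a dimension $d=O(B)$ in which every sampler with $R_n\le n/(12\nu)$ on all logistic problems with hard margin $1$ has $N_n\ge\nu/(12B)$ on one of them.*

*Remark 4* Take $n=\lceil e^B\rceil$ in (b), with $B$ large. Our sampler meets the regret requirement and stores a number of examples polynomial in $B$. Yet every sampler that meets the requirement needs exponentially many queries on some such problem.

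## 5 Analysis

### 5.1 Proof of Theorem 1

Let $W_0,\dots,W_m$ be the iterates. For a function $G$ on $\mathbb R^d$, write

$$\overline G=\frac1{2m}\sum_{s=1}^m\big(G(W_{s-1})+G(W_s)\big).$$

Let $\mathbb E^\star$ and $\mathbb P^\star$ refer to the same algorithm started from $\mathcal N(u,\eta I)$. The density of $\mathcal N(0,\eta I)$ with respect to this law has second moment $e^{\|u\|^2/\eta}$. By the Cauchy-Schwarz inequality, every nonnegative function $\xi$ of the run therefore satisfies

$$\mathbb E\xi\le e^{20B^2\ell}\,(\mathbb E^\star\xi^2)^{1/2}. \tag{3}$$

Consider one step from $w$ on an instance $x\ne0$, and set

$$\Delta=u^\top x,\qquad a=x^\top(w-u),\qquad h=\eta\|x\|^2\le1/40.$$

Averaged over the label, the step moves $w$ to $w\pm\eta x$, and hence $a$ to $a\pm h$, with probability $q_\pm(a\pm h/2)$, where

$$q_+(b)=\sigma(\Delta)\sigma(-\Delta-b),\qquad q_-(b)=\sigma(-\Delta)\sigma(\Delta+b)=e^bq_+(b). \tag{4}$$

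Call a measurable function $\phi$ *antisymmetric* if $\phi(w,x,w')=-\phi(w',x,w)$.

**Lemma 1** *Let $\phi$ be antisymmetric and $G$ bounded, and suppose that*

$$\mathbb E\big[e^{\phi(w,X_1,W_1)}\mid W_0=w\big]\le e^{-G(w)}\quad\text{for all }w.$$

*Then $m\overline G\le L-1$ holds in expectation, and also with probability at least $1-e^{-\ell}$.*

*Proof* Passing from $w$ to $w+\eta x$ multiplies the density of $\mathcal N(u,\eta I)$ by $e^{-b}$, where $b=a+h/2$. Hence (4) is the detailed balance condition for this law, for each $x$. Since the instances are i.i.d., under $\mathbb P^\star$ the sequence $(W_0,X_1,W_1,\dots,X_m,W_m)$ has the same law as its reversal.

Let $\Phi=\sum_s\phi(W_{s-1},X_s,W_s)$. Successive conditioning gives the first of the following inequalities, and reversal turns it into the second:

$$\mathbb E^\star e^{\Phi+\sum_sG(W_{s-1})}\le1,\qquad\mathbb E^\star e^{-\Phi+\sum_sG(W_s)}\le1.$$

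By Cauchy-Schwarz, $\mathbb E^\star e^{m\overline G}\le1$. Then (3) gives $\mathbb Ee^{m\overline G/2}\le e^{20B^2\ell}$. The claims follow from Jensen's and Markov's inequalities, because $40B^2\ell+2\ell\le L-1$. □

We next construct an antisymmetric function whose mean is linear in $a$, apart from clipping and a negligible error. This linearity is what avoids the second-order bias of maximum likelihood. Let $f(a)$ be $a$ clipped to $[-2B,2B]$.

**Lemma 2** *There is an antisymmetric $\psi$ with $|\psi|\le3B$ such that, for one step from any $w$ on any $x$,*

$$\big|\mathbb E[\psi\mid w,x]+\sigma'(\Delta)f(a)\big|\le1/m,\qquad\mathbb E[\psi^2\mid w,x]\le18B^2\sigma'(\Delta).$$

*Proof* Set $\psi=0$ unless $x\ne0$ and $w'=w\pm\eta x$. Fix $x\ne0$, and let $p(z)=e^{-z^2/(2h)}$. Define the even function

$$J(b)=\sum_{j\ge0}f(b_j)p(b_j),\qquad b_j=|b|+(j+\tfrac12)h.$$

For $z\ge0$ we have

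$$f(z)\le(1+2B)\frac z{1+z}\le3B(1-e^{-z}),\qquad p(z+h)\le e^{-z}p(z).$$

Thus $f(b_j)p(b_j)\le3B\big(p(b_j)-p(b_{j+1})\big)$, and summing over $j$ gives

$$0\le J(b)\le3B\,p(|b|+h/2). \tag{5}$$

Since $fp$ is odd, the difference $J(a-h/2)-J(a+h/2)$ equals $f(a)p(a)$ when $|a|\ge h/2$. When $|a|<h/2$, it equals

$$f(a)p(a)-\sum_{j\in\mathbb Z}f(a+jh)\,p(a+jh).$$

We claim that the last series is negligible. Poisson summation gives

$$\sum_{j\in\mathbb Z}p(a+jh)=\sqrt{2\pi/h}\,\sum_{r\in\mathbb Z}e^{-2\pi^2r^2/h}\cos(2\pi ra/h).$$

Differentiating in $a$, we obtain

$$\Big|\sum_{j\in\mathbb Z}(a+jh)\,p(a+jh)\Big|\le4\pi\sqrt{2\pi/h}\,\sum_{r\ge1}re^{-2\pi^2r^2/h}.$$

Clipping changes this sum by at most $2\big(2p(2)+h^{-1}\int_2^\infty zp(z)\,dz\big)=6e^{-2/h}$. As $h\le1/40$, the two bounds add up to at most $\frac12e^{-1/h}$. Also, $p(a)\ge1/2$ when $|a|<h/2$. Consequently, for all $a$,

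$$\left|\frac{J(a-h/2)-J(a+h/2)}{p(a)}-f(a)\right|\le e^{-1/h}\le\frac1m. \tag{6}$$

Let $q(b)=\max\{q_+(b),q_-(b)\}$. By (4), $q(b)\ge\sigma'(\Delta)$ and

$$p(b-h/2)\,q_+(b)=p(b+h/2)\,q_-(b)=p(|b|+h/2)\,q(b). \tag{7}$$

For $w'=w\pm\eta x$, put $b=x^\top\big(\frac{w+w'}2-u\big)$ and define

$$\psi(w,x,w')=\pm\frac{\sigma'(\Delta)J(b)}{p(|b|+h/2)\,q(b)}.$$

This function is antisymmetric. By (5), $|\psi|\le3B\sigma'(\Delta)/q(b)\le3B$. Each of the two possible moves has probability at most its own $q(b)$, so each contributes at most $9B^2\sigma'(\Delta)$ to the second moment. Finally, (7) gives

$$\mathbb E[\psi\mid w,x]=\sigma'(\Delta)\,\frac{J(a+h/2)-J(a-h/2)}{p(a)},$$

and (6) completes the proof. □

Now let $x\ne0$ be the vector in Theorem 1. Put

$$v=(LI+mH)^{-1}x,\qquad\rho^2=v^\top x=L\|v\|^2+m\,v^\top Hv. \tag{8}$$

With $X$ a fresh instance, define

$$F(w)=\mathbb E\big[\sigma'(u^\top X)\,(v^\top X)\,f\big(X^\top(w-u)\big)\big],\qquad T(w)=\mathbb E\big(|X^\top(w-u)|-2B\big)_+.$$

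Since $x=Lv+mHv$ and $v^\top H(w-u)\le F(w)+\|v\|T(w)$, we have

$$x^\top(\overline W-u)\le\underbrace{Lv^\top(\overline W-u)}_{\rm(I)}+\underbrace{m\overline F}_{\rm(II)}+\underbrace{\|v\|\,m\overline T}_{\rm(III)}.$$

*Term (I).* Under $\mathbb P^\star$ every iterate has law $\mathcal N(u,\eta I)$. By Jensen's inequality, $v^\top(\overline W-u)$ is then subgaussian with variance parameter $\eta\|v\|^2$. It exceeds $2B\|v\|$ with $\mathbb P^\star$-probability at most $e^{-80B^2\ell}$. By (3), with probability at least $1-e^{-\ell}$,

$${\rm(I)}\le2BL\|v\|\le2B\sqrt L\,\rho.$$

*Term (II).* Let $\beta=\sqrt L/(3B\rho)$ and $\phi(w,X,w')=\beta\,(v^\top X)\,\psi(w,X,w')$. Then $|\phi|\le1$, so $e^\phi\le1+\phi+\phi^2$. By Lemma 2, the hypothesis of Lemma 1 holds with

$$G=\beta F-\beta\|v\|/m-18B^2\beta^2\,v^\top Hv.$$

Hence, with probability at least $1-e^{-\ell}$,

$${\rm(II)}\le L/\beta+18B^2\beta\rho^2+\|v\|=9B\sqrt L\,\rho+\|v\|.$$

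*Term (III).* Jensen's inequality and integration of the Gaussian tail give $\mathbb E^\star T(W_s)^2\le e^{-80B^2\ell}$. By (3), $\mathbb E\overline T\le e^{-20\ell}$. Therefore

$$\mathbb E[m\overline T]\le1,\qquad\mathbb P(m\overline T>1)\le e^{-\ell}. \tag{9}$$

Outside the exceptional events, the three terms add up to at most $11B\sqrt L\rho+2\|v\|\le12B\sqrt L\rho$. Repeating the first two bounds for $-x$ proves the theorem. □

### 5.2 Updates and large-margin errors

In this subsection we keep the setting of Theorem 1. The set of large-margin errors of a vector $w$ is

$$\mathcal E(w)=\big\{x:\ |u^\top x|\ge1,\ (u^\top x)(w^\top x)\le0\big\}.$$

**Lemma 3**

(a) *The expected number of steps that change the weight vector is at most*
$$6m\,\mathbb E\big[\sigma'(\Delta_1)\mathbf 1\{X_1\ne0\}\big]+200L.$$

(b) *For a fresh instance $X$, the bound $m\,\mathbb P\big(X\in\mathcal E(\overline W)\mid\overline W\big)\le1602BL$ holds in expectation, and also with probability at least $1-2e^{-\ell}$.*

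*Proof* The instances $x$ and $-x$ induce the same transition probabilities. We may therefore orient each nonzero instance so that $\Delta\ge0$. Let $r_\pm=q_\pm(a\pm h/2)$, and let $r=r_++r_-$ be the probability of moving. Since $q_-$ is increasing, (4) gives $r_-\le e^{a+h/2}r_+$.

Put $\chi(a)=\exp\big(-(a+\frac12)/(4h)\big)$. Let $\phi$ be the change in $\ln(1+\chi(a))$ caused by the step, with $\phi=0$ for $x=0$. This function is antisymmetric, and

$$\mathbb E[e^\phi\mid w,x]-1=-\frac{\chi(a)}{1+\chi(a)}\,(1-e^{-1/4})\,(r_+-e^{1/4}r_-).$$

We bound the right-hand side in three cases.

- If $a\le-1/2$, then $\chi(a)\ge1$ and $r_+-e^{1/4}r_-\ge0.21\,r_+\ge0.105\,r$. The right-hand side is at most $-r/100$.
- If $-1/2<a\le-0.3$, it is at most $0$.
- If $a>-0.3$, it is at most $\chi(a)\le e^{-2\ell}\le1/m$.

Let $Q(w)$ be the mean of $r\,\mathbf 1\{a\le-1/2\}$ over a fresh instance. Lemma 1 applies with $G=Q/100-1/m$. It gives

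$$m\overline Q\le100L \tag{10}$$

in expectation and with probability at least $1-e^{-\ell}$.

If $a>-1/2$, then $r\le(e^{1/2}+1)\sigma(-\Delta)\le6\sigma'(\Delta)$. Since $\sum_sQ(W_{s-1})\le2m\overline Q$, part (a) follows.

For (b), suppose that $\Delta\ge1$ and $w^\top x\le1/2$. Then $a\le-1/2$ and $r\ge\sigma(1)\sigma(-0.52)\ge1/4$. Also, $1/2-w^\top x\le|a|$. Thus, whenever $\Delta\ge1$,

$$\big(\tfrac12-w^\top x\big)_+\le8Br\,\mathbf 1\{a\le-1/2\}+(|a|-2B)_+.$$

The left-hand side is convex in $w$, and is at least $1/2$ when $x\in\mathcal E(w)$. Averaging over the iterates and the instance gives

$$\mathbb P\big(X\in\mathcal E(\overline W)\mid\overline W\big)\le16B\,\overline Q+2\overline T.$$

Now apply (9) and (10). □

### 5.3 The placebos

Run (1) on i.i.d. instances $X'_1,\dots,X'_m$ from the unit ball, with initial vector $g_0$ and targets $\zeta_s$. For fixed $x$, linearity gives

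$$\overline g^\top x=z_0^\top g_0+\sum_{s=1}^mz_s\zeta_s,$$

where the vector $z_0$ and the scalars $z_s$ depend only on $x$ and the instances. Put

$$V(x)=\|z_0\|^2+\sum_{s=1}^mz_s^2.$$

For a placebo, $V(x)$ is the second moment of $\overline g^\top x$ given the instances.

**Lemma 4**

(a) $x=z_0+\sum_sz_sX'_s$.

(b) *Given the instances, $k\ge12\ell$ independent placebos satisfy $\sum_j(\overline g_j^\top x)^2\ge4\ell V(x)$ with probability at least $1-e^{-\ell}$.*

(c) *If $M=\mathbb E[X'_1X_1'^\top]$ has eigenvalues $\mu_j$, then a placebo satisfies*
$$\mathbb E[\overline g^\top M\overline g]\le\frac2m\sum_j\min\{1,m\mu_j\}.$$

*Proof* (a) If $g_0=v$ and $\zeta_s=v^\top X'_s$, the iterates never move. Hence $v^\top x=v^\top(z_0+\sum_sz_sX'_s)$ for every $v$.

(b) We may assume $V(x)>0$. The variable $Z=\overline g^\top x/\sqrt{V(x)}$ is a Rademacher sum, so $\mathbb EZ^2=1$ and $\mathbb EZ^4\le3$. Therefore

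$$\mathbb Ee^{-Z^2/4}\le1-\tfrac14+\tfrac3{32}\le e^{-1/6}.$$

Markov's inequality gives $\mathbb P\big(\sum_jZ_j^2\le k/3\big)\le e^{-k/12}$.

(c) Write $g_s$ for the iterates of one placebo, and let $C_s=\mathbb E[g_sg_s^\top]$. We have $C_0=I$. Moreover, $(I-xx^\top)^2+xx^\top\preceq I$ whenever $\|x\|\le1$. By induction, $C_s\preceq I$ for all $s$.

Since $\mathbb E[g_{s+r}\mid g_s]=(I-M)^rg_s$, it follows that

$$\mathbb E[g_s^\top Mg_{s+r}]=\operatorname{tr}\big(M(I-M)^rC_s\big)\le\operatorname{tr}\big(M(I-M)^r\big).$$

The ordinary mean $\widetilde g$ of $m$ consecutive iterates thus satisfies

$$\mathbb E[\widetilde g^\top M\widetilde g]\le\frac2m\sum_{r=0}^{m-1}\operatorname{tr}\big(M(I-M)^r\big)=\frac2m\sum_j\big(1-(1-\mu_j)^m\big).$$

Each summand is at most $\min\{1,m\mu_j\}$. The vector $\overline g$ is the midpoint of two such means, so convexity finishes the proof. □

### 5.4 Proof of Theorems 2 and 3

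Let $U_i$ be the set of instances that reach line 3 in stage $i$. This set is determined before the stage begins, and $U_{i+1}\subseteq U_i$.

Given the earlier stages, the classifier of a complete stage $i$ receives $m=2^i$ i.i.d. instances $X_t\mathbf 1\{X_t\in U_i\}$. Their labels follow the noise model, the label of a zero instance being irrelevant. The instances $X'_s$ received by the placebos are also i.i.d., and they are independent of those placebos' random signs. The preceding results therefore apply conditionally to each stage.

Under logistic noise, let $e_i(x)$ be the probability that the prediction $\mathrm{SGN}(\overline w_{i-1}^\top x)$ differs from the label of $x$. It equals $\sigma(\pm|u^\top x|)$, and it equals $\sigma(-|u^\top x|)$ when the prediction is Bayes optimal. Hence

$$\sigma'(u^\top x)\le e_i(x)\le4\sigma'(u^\top x)+\mathbf 1\{x\in\mathcal E(\overline w_{i-1})\}. \tag{11}$$

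We first show that the thresholds are large enough.

**Lemma 5** *In both theorems, for every completed stage $i$ and every fixed $x$,*

$$\mathbb P\big(|x^\top(\overline w_i-u)|>\tau_i(x)\big)\le9e^{-\ell}.$$

*Proof* Assume $x\ne0$. By Lemma 4(b), it suffices to show that

$$\big(x^\top(\overline w_i-u)\big)^2\le4K\ell\,V(x) \tag{12}$$

with probability at least $1-8e^{-\ell}$.

Under linear noise, the classifier and the placebos receive the same instances. Indexing the labels within the stage, Lemma 4(a) gives

$$x^\top(\overline w_i-u)=-z_0^\top u+\sum_sz_s(Y_s-u^\top X'_s).$$

Here $z_s=0$ whenever $X'_s=0$. Given the instances, the terms of the sum are independent and centered. By Hoeffding's inequality and Cauchy-Schwarz, the squared error is at most $(1+2\ell)V(x)$ with probability at least $1-2e^{-\ell}$. This implies (12).

Under logistic noise, let $H$ be the Fisher information of the classifier's input in stage $i$, given the earlier stages. Define $v$ and $\rho$ by (8). Both are determined before the stage begins. We use three events.

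First, by Theorem 1, the squared error is at most $144B^2L\rho^2$, except with probability $5e^{-\ell}$.

Second, by Lemma 3(b) for stage $i-1$, the set $U_i\cap\mathcal E(\overline w_{i-1})$ has mass at most $3204BL/m$, except with probability $2e^{-\ell}$. For $i=0$ this is trivial. By (11), the conditional mean of $\sum_s(v^\top X'_s)^2$ is then at most $4m\,v^\top Hv+3204BL\|v\|^2$.

Third, any variable $\xi\in[0,1]$ satisfies $\mathbb Ee^\xi\le e^{2\mathbb E\xi}$. So, except with probability $e^{-\ell}$, the sum $\sum_s(v^\top X'_s)^2$ is at most twice its conditional mean plus $\ell\|v\|^2$.

The last two bounds give

$$\|v\|^2+\sum_s(v^\top X'_s)^2\le6410\,B\rho^2.$$

By Lemma 4(a) and Cauchy-Schwarz,

$$\rho^4=(v^\top x)^2\le V(x)\cdot6410\,B\rho^2.$$

The squared error is therefore at most $144\cdot43\cdot6410\,B^5\ell\,V(x)\le4K\ell\,V(x)$. □

Call step $t$ *bad* if $t=1$, or if $|X_t^\top(\overline w_i-u)|>\tau_i(X_t)$ for some stage $i$ completed before $t$. Call it *good* otherwise. The instance $X_t$ is independent of those stages. By Lemma 5, the expected number of bad steps is at most $1+9n^2e^{-\ell}=2$.

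On a good step without a query, the prediction is Bayes optimal. On a good step of stage $i+1$ with a query, we have $X_t\in U_i$ and $|\Delta_t|\le2\tau_i(X_t)$.

We now show that the thresholds are small on average. Let $\omega(x)=1$ under linear noise and $\omega(x)=\sigma'(u^\top x)$ under logistic noise. Let $M_i$ be the conditional second moment matrix of the placebos' input in stage $i$. Using (11) in the logistic case,

$$\mathbb E_X\big[\omega(X)\mathbf 1\{X\in U_i\}XX^\top\big]\preceq M_i\preceq\mathbb E[XX^\top].$$

Put $D_i=\sum_j\min\{1,2^i\lambda_j\}$. By Lemma 4(c) and the monotonicity of eigenvalues, each placebo of stage $i$ satisfies

$$\mathbb E\big[\omega(X)\mathbf 1\{X\in U_i\}(\overline g^\top X)^2\big]\le2D_i/2^i. \tag{13}$$

The inequality $\min\{1,z\}\le3\ln\frac{1+2z}{1+z}$ gives, by telescoping,

$$\sum_{i:\,2^{i+1}\le n}D_i\le3\Lambda_n. \tag{14}$$

Let $\mathcal Q$ be the set of good steps with a query. Stage $i+1$ has at most $2^{i+1}$ steps, so (13) and (14) yield

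$$\mathbb E\sum_{t\in\mathcal Q}\omega(X_t)\Delta_t^2\le\sum_{i:\,2^{i+1}\le n}2^{i+1}\cdot4Kk\cdot\frac{2D_i}{2^i}\le48Kk\Lambda_n. \tag{15}$$

In both models, steps with $|\Delta_t|<\varepsilon$ contribute at most $n_\varepsilon$ queries and $\varepsilon n_\varepsilon$ regret. Bad steps contribute at most $2$ to each. It remains to count the steps of $\mathcal Q$ with $|\Delta_t|\ge\varepsilon$.

*Linear noise.* On these steps $1\le\Delta_t^2/\varepsilon^2$ and $|\Delta_t|\le\Delta_t^2/\varepsilon$. Thus (15) gives the label bound and the bound for the filter.

If the sampler departs from the Bayes prediction on such a step of stage $i+1$, then $|X_t^\top(\overline w_i-u)|\ge|\Delta_t|$. The step therefore costs at most $\big(X_t^\top(\overline w_i-u)\big)^2/\varepsilon$. By the error decomposition in Lemma 5, this squared error has conditional mean at most $V(X_t)$, the second moment of a placebo's margin. By (13) and (14), the total expected cost is at most $12\Lambda_n/\varepsilon$. This proves Theorem 2.

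*Logistic noise.* If $\varepsilon\le|\Delta_t|<1$, then $\omega(X_t)\ge1/6$. By (15), these steps contribute at most $6\Gamma/\varepsilon^2$ queries and $6\Gamma/\varepsilon$ regret, whatever is predicted.

If $|\Delta_t|\ge1$, then $\omega(X_t)\Delta_t^2\ge e^{-B}/4$. These steps contribute at most $4e^B\Gamma$ queries, each of which costs the filter at most $1$. This proves the bounds on $N_n$ and on the filter's regret.

The sampler incurs regret on a queried step of stage $i+1$ with $|\Delta_t|\ge1$ only if $X_t\in U_i\cap\mathcal E(\overline w_i)$. By Lemma 3(b), this happens at most $3204BL$ times per stage in expectation. The total is $O(B^3\ln^2n)$, which proves the bound on $R_n$.

Finally, an example is stored only if the Perceptron moves or line 3 makes a mistake. Apply Lemma 3(a) to each stage, with $m$ its actual length, and use (11) and the count just obtained. This gives

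$$S_n\le(6+4)\,\mathbb E\sum_{t\text{ queried}}\sigma'(\Delta_t)+O(B^3\ln^2n).$$

By (15), the expectation is at most $n_\varepsilon+\Gamma/\varepsilon^2+2$. This proves Theorem 3. □

## 6 Conclusions and open problems

On i.i.d. data, label-optimal selective sampling needs no matrix and no regularity of the instance distribution. Under logistic noise it also needs no initial phase of quadratic length. The last fact comes from mistake-driven storage: with the right storage probability, the Perceptron fluctuates around the target according to a known, centered law.

Our results are theoretical. We have run no experiments, and the constant in the logistic threshold is far too large to use without tuning. Three questions remain.

1. Reversibility relies on the log-odds being linear in $x$. Does Theorem 1 have an analogue for other smooth links, such as the probit?
2. Lemma 1 uses the invariance of the law of the stream under reversal. Is a dimension-free width for logistic noise attainable on an arbitrary fixed sequence of instances?
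3. What is the best polynomial dependence on $B$ in the regret and in the number of stored examples?

## Appendix

*Proof of Proposition 1* The example is a case of the sampling bias discussed by Dasgupta and Hsu (2008). Let $X=e_1$ with probability $1/3$. Otherwise let $X$ be uniform on the unit circle orthogonal to $e_1$. Take $u=(e_1+e_2)/\sqrt2$. The correlation matrix is $I/3$, and Assumption 1 holds with $\alpha=1$.

Let the columns of $A$ be the $N$ stored instances, and let $y$ be the vector of their labels. The margin used by the sampler is $x^\top(I+AA^\top+xx^\top)^{-1}Ay$. Its absolute value is at most $|\widetilde w^\top x|$, where $\widetilde w=(I+AA^\top)^{-1}Ay$ has norm at most $\sqrt N$. At every time $t\ge2$, the points of the circle therefore cause a query with conditional probability at least $c_K/\max\{1,N\}$, for some $c_K\in(0,1)$.

Condition on the following event of positive probability: the first $t_0$ instances lie on the circle, and the next example is $(e_1,-1)$. That example has margin zero and is queried. Until $e_1$ is queried again, its margin is $-1/3$. A second query on $e_1$ therefore requires $N\le9K\ln t$.

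The lower bound on the query probability remains valid under this conditioning. The probability of fewer than $t^{1/3}$ queries by time $t$ is thus at most

$$\mathbb P\big(\mathrm{Bin}(t-1,\,c_Kt^{-1/3})<t^{1/3}\big).$$

This bound is summable in $t$ and does not depend on $t_0$. For large $t_0$, with conditional probability at least $1/2$, the point $e_1$ is never queried again. Each of its later occurrences then costs $1/\sqrt2$. □

*Proof of Proposition 2* We use a noisy version of a standard construction (Dasgupta 2005). Let $X$ be uniform on points $x_1,\dots,x_\nu$. Let $u_0,\dots,u_\nu$ be targets with hard margin $\gamma\le1$ such that $u_0^\top x_j>0>u_j^\top x_j$ for all $j\ge1$. Suppose $R_n\le\gamma n/(12\nu)$ under each target.

Fix $j$ and choose a time uniformly at random. Consider the event that the sampler would predict $+1$ if shown $x_j$ at that time. A non-Bayes prediction costs at least $\gamma/3$. The event therefore has probability at least $3/4$ under $u_0$ and at most $1/4$ under $u_j$. Pinsker's inequality and the chain rule give

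$$\sum_iN(i)\,\mathrm{kl}_{ij}\ge\tfrac12. \tag{16}$$

Here $N(i)$ is the expected number of queries on $x_i$ under $u_0$. The quantity $\mathrm{kl}_{ij}$ is the Kullback-Leibler divergence between the label laws of $x_i$ under $u_0$ and $u_j$.

(a) Take $\nu=d-1$ and

$$x_j=\frac{e_d+e_j}{\sqrt2},\qquad u_0=\sqrt2\gamma e_d,\qquad u_j=u_0-2\sqrt2\gamma e_j.$$

All targets have norm at most $1$ and all margins are $\pm\gamma$. We have $\mathrm{kl}_{ij}=0$ for $i\ne j$, and $\mathrm{kl}_{jj}\le4\gamma^2$. By (16), $N(j)\ge1/(8\gamma^2)$ for every $j$.

(b) By a volume argument, for some $d=O(\ln\nu)$ there are unit vectors $v_1,\dots,v_\nu$, orthogonal to $e_d$, with pairwise inner products at most $1/2$. Take

$$x_j=\frac{e_d+v_j}{\sqrt2},\qquad u_0=\frac B2e_d,\qquad u_j=u_0-\frac{3B}4v_j.$$

All targets have norm at most $B$. We have $u_j^\top x_j\le-B/12$, and every other margin is at least $B/12$.

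The divergence between logistic labels with margins $a$ and $b$ is at most $(a-b)(\sigma(a)-\sigma(b))$. Hence $\mathrm{kl}_{jj}\le2B$, and $\mathrm{kl}_{ij}\le2Be^{-B/12}$ for $i\ne j$. Summing (16) over $j$ gives $\nu/2\le6B\sum_iN(i)$. □
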